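# The Worst-Case Probability that EXTRA Converges to a Saddle Point under Gradient-Lipschitz Local Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomly initialized gradient descent with a small step-size avoids the strict saddle points of a smooth objective. We determine how much of this guarantee the decentralized method **EXTRA** retains when the global objective is smooth and coercive but the local costs are only known to have Lipschitz gradients. Consider any nondegenerate saddle point in $\mathbb R^n$ with $p$ negative Hessian eigenvalues, $1\le p<n$. For every sufficiently small step-size $\alpha$, we show that: i) some splitting of the objective into twice differentiable local costs makes **EXTRA** converge to the saddle from a set of initial averages of volume at least of order $(\alpha^2\Gamma)^p$; and ii) no splitting with a given Lipschitz constant exceeds this order, provided no other stationary point has a value between those of the saddle and the initial region. Here $\Gamma$ is an $H_\infty$ norm of the consensus dynamics. The bounds match in $\alpha$ on every network, and also in $\Gamma$ on networks with delocalized eigenvectors, such as rings. For standard **EXTRA** with spectral gap $\gamma$ we have $\Gamma=(2/\gamma)^{3/2}$, and no admissible second mixing matrix brings $\Gamma$ below $\gamma^{-3/2}$.

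## I. Introduction

Suppose that $m\ge2$ agents on a connected undirected graph wish to solve

$$\min_{x\in\mathbb R^n}\ \bar f(x),\qquad \bar f(x)=\frac1m\sum_{i=1}^m f_i(x),$$

where the possibly non-convex cost $f_i$ is private to agent $i$. **EXTRA** [2] uses a constant step-size $\alpha$ and two mixing matrices $W,V$. With the local copies stacked as $\hat x=(x_1,\dots,x_m)$ and $F(\hat x)=\sum_i f_i(x_i)$, it reads

$$\hat x^{k+1}=W\hat x^k+\hat y^k-\alpha\nabla F(\hat x^k),\qquad \hat y^{k+1}=\hat y^k+(W-V)\hat x^k. \tag{1}$$

The standard choices are $\hat y^0=0$ and $V=(I+W)/2$. The choices $V=(I+W)^2/4$ and $\hat y^0=(I-W)\hat x^0/2$ give the gradient tracking method **DIGing** [3] with mixing matrix $(I+W)/2$.

Lipschitz local gradients suffice for first-order guarantees for such methods [1], [4]. Second-order guarantees follow the stable manifold argument for gradient descent [5]. They were obtained for a primal-dual method in [6] and for gradient tracking in [7], in both cases with Lipschitz local Hessians. Qin and Pu [1] state that randomly initialized **EXTRA** almost surely approaches the set of second-order stationary points. Their listed assumptions on the local costs are Lipschitz gradients and coercivity. Their proof invokes a theorem on $C^1$ maps, so it tacitly uses continuous local Hessians as well. Since being a strict saddle is a property of $\bar f$ alone, one may ask what survives when only $\bar f$ is smooth.

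The closest earlier work is by Hong, Zeng, Zhang and Sun [8]. Using local terms that cancel in the sum, they show that decentralized methods can diverge when $\nabla\bar f$ is Lipschitz but the $\nabla f_i$ are not. We use cancelling terms one derivative higher. Centralized gradient descent is known to reach saddles with positive probability when the objective itself is not $C^2$ [9, Sec. 1.1], and at exceptional step-sizes [10]. Neither cause is present in our setting.

Our contributions concern a smooth coercive objective, a nondegenerate saddle with $p$ negative Hessian eigenvalues, and sufficiently small $\alpha$:

1. Theorem 1 shows that, if $p<n$, some splitting of the given objective makes the saddle attract a set of volume at least of order $(\alpha^2\Gamma)^p$. The splitting depends on $\alpha$ and on the network. As a consequence, the second-order theorem of [1] fails for twice differentiable local costs at every step-size (Corollary 1).
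2. Theorem 2 gives an upper bound of the same order, under a condition on the stationary values. It also shows that nondegenerate local maxima attract only null sets.
3. Lemma 2 computes $\Gamma$. The higher-order choices of $V$ proposed in [1, Remark 1] cannot reduce it by more than a factor $2^{3/2}$.

The construction drives the disagreement between agents at its resonant frequency and converts the oscillation into a restoring force. Stabilization by oscillation is a classical idea [11], and robust control tools are well established in the analysis of optimization methods [12].

Section II fixes the setting and Section III states the results. Section IV proves them, and Section V works out ring networks.

### A. Notation

The Euclidean norm is $|\cdot|$, Lebesgue measure is $\operatorname{vol}$, and $B_r$ is the open ball of radius $r$ about $0$. The first coordinate vector is $\mathbf e_1$. For stacked vectors, we put $\|\hat x\|^2=\frac1m\sum_i|x_i|^2$. The average is $\bar x=\frac1m\sum_ix_i$, and the disagreement is $\tilde x=\hat x-\mathbf 1\otimes\bar x$. We write $W$ for $W\otimes I_n$, and similarly for $V$. The gradient descent map is $\Phi(x)=x-\alpha\nabla\bar f(x)$.

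## II. Assumptions and Supporting Results

### A. Definitions and Assumptions

**Assumption 1 (Objective).** The function $\bar f$ is $C^\infty$ and coercive, and its gradient is Lipschitz. The point $x^\star$ is stationary, and $H=\nabla^2\bar f(x^\star)$ is nonsingular with exactly $p\ge1$ negative eigenvalues. The set $\Omega$ is a compact neighborhood of $x^\star$.

**Assumption 2 (Mixing matrices).** The matrices $W,V$ are symmetric and commute, $W\mathbf 1=V\mathbf 1=\mathbf 1$, and $-I\prec W\prec V\prec I$ on $\mathbf 1^\perp$.

This includes all pairs $V=\theta I+(1-\theta)W$ allowed in [1]. The next assumption is used only for the upper bound.

**Assumption 3 (Stationary values).** No stationary point other than $x^\star$ has its value in $[\bar f(x^\star),\max_\Omega\bar f]$.

It holds for small $\Omega$ if $x^\star$ is the only stationary point on its level. It holds for every $\Omega$ if all other stationary points are lower.

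**Definition 1.** An *$L$-splitting* of $\bar f$ is a family of coercive functions $f_1,\dots,f_m$ with $L$-Lipschitz gradients and average $\bar f$.

**Definition 2.** Given a splitting and stacked vectors $\tilde x^0,\hat y^0$ with zero average, the *trapped set* is

$$\mathcal T=\{a\in\Omega:\ \text{(1) started at }(\mathbf 1\otimes a+\tilde x^0,\hat y^0)\text{ satisfies }\hat x^k\to\mathbf 1\otimes x^\star\}.$$

### B. Algorithm Review and Supporting Results

We translate so that $x^\star=0$. Fix $R>0$, and consider $L$-splittings and initial data with

$$\|\tilde x^0\|+\|\hat y^0\|\le R,\qquad \max_i|\nabla f_i(x^\star)|\le R. \tag{2}$$

Constants $c_0,C_0$ depend only on $\bar f$ and $\Omega$. Constants $C$, the symbols $O(\cdot)$ and $o(\cdot)$ as $\alpha\to0$, and the meaning of "small $\alpha$" may also depend on $W,V,L,R$. All are uniform in $k$, and constants may change from line to line.

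The average of $\hat y^k$ stays zero. Hence (1) gives

$$\bar x^{k+1}=\Phi(\bar x^k)-\alpha e^k,\qquad e^k=\frac1m\sum_i\big(\nabla f_i(x_i^k)-\nabla f_i(\bar x^k)\big),\qquad |e^k|\le L\|\tilde x^k\|. \tag{3}$$

Let $D(a)=(\nabla f_i(a)-\nabla\bar f(a))_{i=1}^m$, which is $L$-Lipschitz. Eliminating $\hat y^k$ gives

$$\begin{gathered}\tilde x^{k+1}-(I+W)\tilde x^k+V\tilde x^{k-1}=d^k,\\ d^k=-\alpha\big(D(\bar x^k)-D(\bar x^{k-1})\big)+O\big(\alpha\|\tilde x^k\|+\alpha\|\tilde x^{k-1}\|\big).\end{gathered} \tag{4}$$

Let $(w_j,v_j)$ be the joint eigenvalues of $(W,V)$ on $\mathbf 1^\perp$. The characteristic polynomials of (4) are

$$q_j(\zeta)=\zeta^2-(1+w_j)\zeta+v_j.$$

Their roots lie in the open unit disc, because $|v_j|<1$ and $q_j(\pm1)>0$. So there are $\rho_0<1$ and a norm $\|\cdot\|_*$ on pairs of zero-average vectors, dominating the norm of each entry, such that

$$X_{k+1}\le\rho_0X_k+C\|d^k\|,\qquad X_k:=\|(\tilde x^{k-1},\tilde x^k)\|_*. \tag{5}$$

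The same inequality holds for any zero-average solution of the linear recursion in (4), with any input. Put $\rho=(1+\rho_0)/2$ and $k_0=\lceil\alpha^{-1/2}\rceil$.

**Lemma 1.** *Under Assumptions 1–2 and (2), the following hold for small $\alpha$.*

*(i) $X_{k+1}\le\rho X_k+C\alpha\|D(\bar x^k)-D(\bar x^{k-1})\|$ and $X_{k+1}\le\rho X_k+C\alpha^2|\bar x^k|$.*

*(ii) If two runs share $(\tilde x^0,\hat y^0)$, the difference $\Delta^k$ of their averages satisfies $|\Delta^{k+1}-\Delta^k|\le C\alpha|\Delta^k|$.*

*(iii) For fixed $(\tilde x^0,\hat y^0)$, the map $\Psi:a=\bar x^0\mapsto\bar x^{k_0}$ is a bijection of $\mathbb R^n$, and $\Psi,\Psi^{-1}$ are $2$-Lipschitz. For $|k-k_0|\le1$,*

$$|\bar x^k-a|\le C\sqrt\alpha\,(1+|a|),\qquad X_k\le C\alpha^2(1+|a|).$$

*Proof.* (i) The first bound follows from (4) and (5). For the second, use also $|\bar x^k-\bar x^{k-1}|\le C\alpha(|\bar x^k|+X_k)$, which follows from (3).

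(ii) In (1), the pair $(\tilde x,\hat y)$ is updated by a linear map with characteristic polynomials $q_j$, plus a term that is $C\alpha$-Lipschitz in $\hat x$. Let $S_k$ be the distance between the two pairs, in a norm for which the linear map has norm $\rho'<1$. Then

$$S_{k+1}\le\rho'S_k+C\alpha(S_k+|\Delta^k|),\qquad |\Delta^{k+1}-\Delta^k|\le C\alpha(S_k+|\Delta^k|).$$

Since $S_0=0$, induction gives $S_k\le|\Delta^k|$ for all $k$.

(iii) By (ii), $\Psi-\mathrm{id}$ has Lipschitz constant at most $(1+C\alpha)^{k_0}-1\le1/2$. This gives the first claim. By (3) and (i), $|\bar x^k|+X_k$ grows by a factor at most $1+C\alpha$ per step. It is therefore at most $C(1+|a|)$ for $k\le k_0+1$. Now sum (3), iterate (i), and use $\rho^{k_0}=O(\alpha^2)$. ∎

## III. Main Results

### A. Properties of Mixing Matrices

Define the spectral gap and the network gain by

$$\gamma=1-\max_jw_j,\qquad \Gamma=\max_j\max_{|\zeta|=1}\frac1{|q_j(\zeta)|}.$$

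Fix a real common eigenvector $\phi\perp\mathbf 1$ whose eigenvalues attain $\Gamma$, scaled so that $\max_i|\phi_i|=1$. Its delocalization is $\nu=\frac1m\sum_i\phi_i^2\in[1/m,1]$. For circulant $W,V$, a cosine eigenvector gives $\nu\ge1/2$.

**Lemma 2.** *Under Assumption 2, $\Gamma\ge\gamma^{-3/2}$. If $V=(I+W)/2$, then $\Gamma=(2/\gamma)^{3/2}$. If $V=(I+W)^2/4$, then $\Gamma=4/\gamma^2$.*

### B. Convergence of EXTRA to Saddle Points

**Theorem 1 (Lower bound).** *Let Assumption 1 hold with $p<n$. There are $c_0,L_0>0$, depending only on $\bar f$ and $\Omega$, with the following property. For all $W,V$ satisfying Assumption 2, all $R>0$ and all sufficiently small $\alpha$, there is an $(L_0/\nu)$-splitting such that*

$$\operatorname{vol}(\mathcal T)\ge c_0(\alpha^2\Gamma)^p\qquad\text{whenever }\|\tilde x^0\|+\|\hat y^0\|\le R.$$

*Each $f_i$ is twice differentiable everywhere, with $\nabla f_i(x^\star)=0$ and $\nabla^2f_i(x^\star)=H$. For $\hat y^0=0$, convergence to $\mathbf 1\otimes x^\star$ holds for all $\hat x^0$ in some open ball with a consensual center.*

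**Theorem 2 (Upper bound).** *Let Assumptions 1 and 3 hold. There is $C_0$, depending only on $\bar f$ and $\Omega$, with the following property. For all $W,V$ satisfying Assumption 2, all $L,R>0$ and all sufficiently small $\alpha$, every $L$-splitting and all initial data obeying (2) satisfy*

$$\operatorname{vol}(\mathcal T)\le C_0(\alpha^2L^2\Gamma)^p.$$

*If $p=n$, then $\mathcal T$ contains at most one point, even without Assumption 3.*

In both theorems, how small $\alpha$ must be depends on the network, while the displayed constants do not.

**Remark 1.** Let Assumptions 1–3 hold with $p<n$, fix $L\ge L_0/\nu$, and let $\hat y^0=0$. If all agents start at one point drawn uniformly from $\Omega$, the worst-case probability of converging to $x^\star$, over $L$-splittings obeying (2), is $\Theta((\alpha^2\Gamma)^p)$. The implied constants are uniform over networks with $\nu\ge L_0/L$. Both volume bounds hold for each fixed $(\tilde x^0,\hat y^0)$, so bounded randomization of these variables does not remove the trap.

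By rescaling the costs, the probability can be brought close to one at any prescribed step-size.

**Corollary 1.** *Let Assumption 2 hold. Fix $\alpha,L,\varepsilon>0$, any distribution of $\hat x^0$ on $(\mathbb R^2)^m$, and $\hat y^0=0$. There are coercive, twice differentiable local costs with $L$-Lipschitz gradients such that:*

- *their average is real analytic, and its stationary points are two global minimizers and one nondegenerate saddle;*
- ***EXTRA** converges to the saddle with probability at least $1-\varepsilon$.*

Choosing $\alpha,L$ within the step-size range of [1] shows that its second-order theorem needs more than the existence of bounded local Hessians. Our local Hessians are discontinuous, so the corollary does not contradict results for $C^2$ costs.

**Remark 2.** There is still a consequence for smooth costs. The splittings have the form $f_i=\bar f+\phi_ih$ with $h$ compactly supported. Mollifying $h$ preserves $\bar f$ and the Lipschitz bound, and changes the gradients by a uniformly small amount. Hence, for every $N$, some $C^\infty$ splitting reproduces the first $N$ iterates of all runs to any prescribed accuracy. The escape time therefore has no high-probability bound in terms of $\bar f,L,\alpha,W,V$ and the initial distribution alone.

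## IV. Proofs

### A. Proof of Lemma 2

For $q(\zeta)=\zeta^2-(1+w)\zeta+v$,

$$|q(e^{\mathrm i\omega})|^2=\big((1+v)\cos\omega-(1+w)\big)^2+(1-v)^2\sin^2\omega. \tag{6}$$

If $v=(1+w)/2$, put $b=(1-w)/2\in(0,1)$ and $t=2-2\cos\omega\in[0,4]$. Then (6) equals $(1-b)(t-b)^2+b^3$, whose minimum is $b^3$. If $v=(1+w)^2/4$, then $q(\zeta)=(\zeta-1+b)^2$, whose minimum modulus on the circle is $b^2$. The smallest $b$ is $\gamma/2$, which gives both formulas.

For general $V$, the maximum principle for $\zeta^2/q(\zeta)$ outside the unit disc gives $\Gamma\ge1$. This settles the case $\gamma\ge1$. If $\gamma<1$, take $w=1-\gamma>0$ and $\cos\omega=(1+w)/(1+v)$. Then $\sin^2\omega\le2(v-w)$. Since $(1-v)+(v-w)=\gamma$, the value of (6) is at most $2(1-v)^2(v-w)\le8\gamma^3/27$. ∎

### B. Proof of Theorem 1

Use orthonormal eigencoordinates $x=(z,z')\in\mathbb R^{n-p}\times\mathbb R^p$ of $H$, where $z$ corresponds to the positive eigenvalues. Let $z_1$ correspond to the smallest positive eigenvalue $\mu$. We first construct a coordinate $u$ transverse to the stable manifold of $\Phi$, and a coordinate $s$ that serves as a clock along it.

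**Lemma 3.** *On a ball $U$ about $0$, depending only on $\bar f$, there is a $C^2$ function $s=s(z)=z_1+O(|z|^2)$ with $|s|\le1$. For small $\alpha$, there is also a map $u(x)=z'-\psi_\alpha(z)$ with $\psi_\alpha(0)=0$, $\mathrm D\psi_\alpha(0)=0$ and $\|\psi_\alpha\|_{C^2}\le C_0$. They satisfy, on $U$,*

$$|u(\Phi(x))-u(x)|\le C_0\alpha|u(x)|, \tag{7}$$

$$|s(\Phi(x))-(1-\alpha\mu)s(x)|\le C_0\alpha|u(x)|+o(\alpha)|x|^2. \tag{8}$$

*Proof.* We use the local stable manifold theorem [13, Ch. 2, §6]. Near a hyperbolic fixed point $0$ of a smooth diffeomorphism, the points whose forward orbits stay in a small box form a smooth graph tangent to the stable subspace. These orbits converge to $0$ geometrically. The box and the rate can be chosen uniformly for $C^3$-nearby maps fixing $0$, and the graph varies continuously in $C^2$.

As $\alpha\to0$, the maps $\Phi^{\lceil1/\alpha\rceil}$ converge locally in $C^3$ to the time-one map of $\dot x=-\nabla\bar f(x)$. This is convergence of Euler's method for the equation and its variational equations. Let $\psi_\alpha$ and $\psi_0$ be the corresponding graph functions. They vanish to first order at $0$, and $\psi_\alpha\to\psi_0$ in $C^2$. Thus $|\psi_\alpha(z)-\psi_0(z)|=o(1)|z|^2$.

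Since $\Phi$ commutes with its powers, it preserves the graph of $\psi_\alpha$ on a fixed smaller ball. The map $u\circ\Phi-u$ vanishes on this graph and has derivative bounded by $C_0\alpha$. This proves (7).

On the graph of $\psi_0$, the flow is $\dot z=-H_+z+\mathcal N(z)$, where $H_+\succeq\mu I$, $\mathcal N(0)=0$ and $\mathrm D\mathcal N(0)=0$. On a small ball, $z(t)$ and its first two derivatives with respect to $z=z(0)$ are bounded by $C_0e^{-3\mu t/4}$. Therefore

$$s(z)=\lim_{t\to\infty}e^{\mu t}z_1(t)=z_1+\int_0^\infty e^{\mu t}\mathcal N_1(z(t))\,dt$$

converges in $C^2$. It satisfies $s(z(t))=e^{-\mu t}s(z)$, so $\langle\nabla s,\nabla\bar f\rangle=\mu s$ at $(z,\psi_0(z))$. The point $x$ is within $|u(x)|+o(1)|z|^2$ of that point. Taylor's theorem now gives (8). ∎

**Step 1: The splitting.** Let $q$ be the polynomial associated with $\phi$. Fix $\omega\in(0,\pi)$ with $|q(e^{\mathrm i\omega})|\le2/\Gamma$. Define $\lambda$, a phase function $\vartheta$, an amplitude $\epsilon>0$ and a phase shift $\beta$ by

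$$\lambda=\frac{\alpha\mu}{\omega},\qquad \vartheta(s)=-\frac{\log s}{\lambda},\qquad \epsilon e^{\mathrm i\beta}=-\alpha\lambda\,\frac{e^{\mathrm i\omega}-1}{q(e^{\mathrm i\omega})}. \tag{9}$$

Thus $\epsilon$ is a constant multiple of $\alpha^2$. Since $2\sin(\omega/2)\ge2\omega/\pi$,

$$\epsilon\ge\mu\alpha^2\Gamma/\pi. \tag{10}$$

On $\mathbb R^p$, let

$$P(t)=\frac{t_1^3}6+\frac{t_1}2\sum_{j\ge2}t_j^2.$$

Then $\nabla P(\mathbf e_1)=\mathbf e_1/2$ and $\nabla^2P(\mathbf e_1)=I$. Fix $\chi_1,\chi_2\in C_c^\infty(\mathbb R^p)$ with $\chi_1(t)=t_1$ and $\chi_2(t)=P(t)$ for $|t|\le6$. For $s>0$, set

$$h_1=\lambda^2s^4\chi_1\!\Big(\frac{u}{\lambda s^2}\Big)\cos\vartheta(s),\qquad h_2=\epsilon^2s^4\chi_2\!\Big(\frac{u}{\epsilon s^2}\Big)\cos(\vartheta(s)+\beta),$$

and set $h_1=h_2=0$ for $s\le0$. Let $\kappa\in C_c^\infty(U)$ equal $1$ near $0$. Substituting $s=s(x)$ and $u=u(x)$, define

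$$h=\kappa\,(h_1+Kh_2),\qquad f_i=\bar f+\phi_ih.$$

The gain $K$ will be fixed in Step 4, with $K\le C_0/\nu$.

To check regularity, regard $h_1,h_2$ as functions of $(s,u)$. Let $\ell$ denote $\lambda$ or $\epsilon$, respectively, so that $\ell\le\lambda\le1$ for small $\alpha$. Each function has size at most $C_0\ell^2s^4$. A derivative in $u$ costs a factor $C_0/(\ell s^2)$. A derivative in $s$ costs $C_0/(\lambda s)$, which is no larger. The gradients are therefore bounded by $C_0\ell s^2$, and the Hessians by $C_0$.

Both functions are smooth away from $(s,u)=(0,0)$. At that point, the gradient bound shows that they are twice differentiable with zero Hessian. By the chain rule, $h$ is twice differentiable everywhere, $\|\nabla^2h\|\le C_0(1+K)$, and its first two derivatives vanish at $0$. Since $\sum_i\phi_i=0$ and $h$ has compact support, the $f_i$ form an $(L_0/\nu)$-splitting with the stated regularity.

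**Step 2: The trapping region.** For a small $r>0$, depending only on $\bar f$ and $\Omega$, let

$$Q=\{x:\ |z-2r\mathbf e_1|<r/2,\ |u(x)|<\epsilon r^2\}.$$

We require $B_{20r}\subset\Omega\cap\{\kappa=1\}$. We will show that $\bar x^{k_0}\in Q$ implies $\hat x^k\to0$.

Let $z_k,s_k,u_k,\vartheta_k$ denote values at $\bar x^k$, and put $\tau_k=u_k/(\epsilon s_k^2)$. If $r$ is small and $\bar x^{k_0}\in Q$, then $r<s_{k_0}<3r$, $|z_{k_0}|\le2s_{k_0}$ and $|\tau_{k_0}|<1$. For a large constant $A$, consider the conditions

$$0<s_k\le3r,\qquad |z_k|\le4s_k,\qquad X_k\le A\alpha^2s_k^2,\qquad |\tau_k|\le3. \tag{11}$$

By Lemma 1(iii), the third condition holds at $k_0$ and $k_0+1$ when $A$ is large.

Suppose (11) holds from $k_0$ through $k$. Then $|\bar x^k|\le5s_k$ and $e^k=O(\alpha^2s_k^2)$. Equations (3), (7) and (8) give

$$s_{k+1}=(1-\alpha\mu)s_k+o(\alpha)s_k^2,\qquad \vartheta_{k+1}=\vartheta_k+\omega+o(1),\qquad \tau_{k+1}=\tau_k+O(\alpha). \tag{12}$$

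In particular, $0<s_{k+1}\le(1-\alpha\mu/2)s_k$, so the first condition persists.

Next, $|z_{k+1}|\le(1-\alpha\mu)|z_k|+C_0\alpha s_k^2$. The ratio $|z_k|/s_k$ thus increases by at most $C_0\alpha s_k$ per step, and by at most $6C_0r/\mu$ in total. The second condition persists if $r$ is small.

Finally, $D=\phi\otimes\nabla h$, and $\nabla h=O(\alpha s^2)$ where $\kappa=1$. For $k>k_0$, Lemma 1(i) gives $X_{k+1}\le\rho X_k+C\alpha^2s_k^2$, with $C$ independent of $A$. The third condition persists if $A$ is large and then $\alpha$ is small.

Consequently, if (11) first fails at an index $k_1$, then $|\tau_{k_1}|>3$. By (12), $k_1-k_0\ge1/(C\alpha)$.

**Step 3: The disagreement oscillates at resonance.** Let $g_k$ be the gradient of the first component of $u$ at $\bar x^k$. For $k_0\le k<k_1$, we have $g_{k+1}=g_k+O(\alpha)$. Since $\chi_1(t)=t_1$ near $0$ and $u_k=O(\alpha^2s_k^2)$,

$$\nabla h(\bar x^k)=\lambda s_k^2\cos\vartheta_k\;g_k+O(\alpha^2s_k^2).$$

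For $k_0<k<k_1$, equations (4) and (12) then give

$$d^k=-\alpha\lambda s_k^2\operatorname{Re}\!\big[(e^{\mathrm i\omega}-1)e^{\mathrm i\vartheta_{k-1}}\big]\,\phi\otimes g_k+o(\alpha^2s_k^2).$$

Put $c_k=\cos(\vartheta_k+\beta)$ and $\xi^k=\epsilon s_k^2c_k\,\phi\otimes g_k$. Again by (12),

$$\xi^{k+1}-(I+W)\xi^k+V\xi^{k-1}=\epsilon s_k^2\operatorname{Re}\!\big[q(e^{\mathrm i\omega})e^{\mathrm i(\vartheta_{k-1}+\beta)}\big]\,\phi\otimes g_k+o(\alpha^2s_k^2).$$

The two leading terms agree by (9). Apply (5) to $\tilde x^k-\xi^k$ and divide by $\alpha^2s_k^2$. The resulting quantity is $O(1)$ at $k_0+1$. At each step it contracts by $\rho$, up to an additive $o(1)$. Hence

$$\tilde x^k=\xi^k+o(\alpha^2s_k^2)\qquad(2k_0\le k<k_1). \tag{13}$$

**Step 4: The oscillation produces a restoring force.** Let $2k_0\le k<k_1$. Since $\bar f$ is smooth and $\tilde x^k$ has zero average, $\bar f$ contributes only $O(\|\tilde x^k\|^2)$ to $e^k$. By (13) and the Lipschitz continuity of $\nabla h$,

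$$e^k=\frac1m\sum_i\phi_i\nabla h(\bar x^k+\xi_i^k)+o(\alpha^2s_k^2).$$

The contribution of $h_1$ has norm at most $C_0\epsilon s_k^2$, because $\sum_i\phi_i=0$ and $\nabla h_1$ is $C_0$-Lipschitz.

For $h_2$, the derivative in $s$ is $O(\epsilon^2s^3/\lambda)=o(\alpha^2s^2)$. Moving from $\bar x^k$ to $\bar x^k+\xi_i^k$ changes $s$ by a factor $1+O(\alpha^2)$ and changes $\vartheta$ by $O(\alpha)$. With $G_k=\mathrm Du(\bar x^k)\,\mathrm Du(\bar x^k)^\top$, it follows that

$$\nabla h_2(\bar x^k+\xi_i^k)=\epsilon s_k^2c_k\,\mathrm Du(\bar x^k)^\top\nabla P(\tau_k+\phi_ic_kG_k\mathbf e_1)+o(\alpha^2s_k^2).$$

Here $\|G_k-I\|\le C_0r^2$, so the argument of $P$ lies where $\chi_2=P$. Combining these estimates with (3), (7) and (12) gives

$$\tau_{k+1}=\tau_k-\alpha KE_k+\alpha b_k,\qquad E_k=\frac{c_k}m\sum_i\phi_iG_k\nabla P(\tau_k+\phi_ic_kG_k\mathbf e_1). \tag{14}$$

The vector $b_k$ collects the drift in (7), the change in $s_k$, the contribution of $h_1$, and terms that are $o(1)$. Only the last of these involve $K$ or $A$. Thus $|b_k|\le C_1$ for small $\alpha$, where $C_1>0$ depends only on $\bar f$ and $\Omega$. We fix $K=6C_1/\nu$.

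Since $\nabla P$ is a homogeneous quadratic map and $\sum_i\phi_i=0$,

$$E_k=\nu c_k^2\,G_k\nabla^2P(G_k\mathbf e_1)\tau_k+\Big(\frac1m\sum_i\phi_i^3\Big)c_k^3\,G_k\nabla P(G_k\mathbf e_1).$$

The scalar coefficient of the second term has modulus at most $\nu c_k^2$. Suppose $2\le|\tau_k|\le3$. If $G_k=I$, then

$$\langle\tau_k,E_k\rangle\ge\nu c_k^2\big(|\tau_k|^2-|\tau_k|/2\big)\ge3\nu c_k^2.$$

By continuity in $G_k$, we have $\langle\tau_k,E_k\rangle\ge2\nu c_k^2$ once $r$ is small, independently of the network. Equation (14) yields

$$|\tau_{k+1}|^2\le|\tau_k|^2+6C_1\alpha(1-4c_k^2)+O(\alpha^2). \tag{15}$$

Fix an integer $J\ge6/\sin\omega$. By (12), the sum of $c_k^2$ over $J$ consecutive indices is at least

$$\frac J2-\frac1{2\sin\omega}-o(1)\ge\frac J3.$$

If $k_1$ were finite, then $k_1-J\ge2k_0$, and $2\le|\tau_k|\le3$ for $k_1-J\le k<k_1$. Summing (15) would give $|\tau_{k_1}|<|\tau_{k_1-J}|\le3$, a contradiction. So (11) holds for all $k\ge k_0$. Since $s_k\to0$, we conclude that $\hat x^k\to0$.

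**Step 5: The volume.** By Lemma 1(iii), $\Psi^{-1}(Q)\subset\Omega$ for small $\alpha$, so $\Psi^{-1}(Q)\subset\mathcal T$. By (10),

$$\operatorname{vol}(\mathcal T)\ge2^{-n}\operatorname{vol}(Q)\ge c_0(\alpha^2\Gamma)^p.$$

For $\hat y^0=0$, the conditions $\|\tilde x^0\|<R$ and $\bar x^{k_0}\in Q$ define an open set of initial points. It contains a consensual point because $\Psi$ is onto when $\tilde x^0=0$. ∎

### C. Proof of Theorem 2

Call $(a^k)$ an *$\eta$-orbit* if $|a^{k+1}-\Phi(a^k)|\le\alpha\eta$ for all $k$. We first bound the volume of the starting points of $\eta$-orbits that converge to $0$. We then extract such an orbit from **EXTRA**.

Normalize $\bar f(0)=0$ and put $f_\Omega=\max_\Omega\bar f$. The stationary point $0$ is isolated. By Assumption 3 and coercivity, there is $\delta>0$ such that it is the only stationary point with value in $[-2\delta,f_\Omega+2\delta]$. Let

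$$\Omega'=\{\bar f\le f_\Omega+\delta\},\qquad M=1+\max_{\Omega'}|\nabla\bar f|.$$

**Lemma 4.** *For $0<\alpha,\eta\le c_0$, each step of an $\eta$-orbit maps $\Omega'$ into itself. The points of $\Omega'$ from which some $\eta$-orbit converges to $0$ form a set of outer measure at most $C_0\eta^p$.*

*Proof.* The descent lemma gives

$$\bar f(a^{k+1})\le\bar f(a^k)-\frac\alpha2|\nabla\bar f(a^k)|^2+\frac\alpha2\eta^2. \tag{16}$$

Let $t$ be a fixed regular value. For small $\alpha,\eta$, the value decreases near level $t$, and elsewhere it increases by at most $\alpha\eta^2/2$. Thus $\{\bar f\le t\}$ is invariant. In particular, so is $\Omega'$.

Let $\sigma$ be the smallest modulus of an eigenvalue of $H$. Choose $r$ so that $\|\nabla^2\bar f-H\|\le\sigma/8$ on $B_r$. Let $g>0$ be a lower bound for $|\nabla\bar f|$ on $\{-\delta\le\bar f\le f_\Omega+\delta\}\setminus B_{r/2}$. Fix $0<t<\min\{\delta,rg^2/(16M)\}$.

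An orbit converging to $0$ never enters the invariant set $\{\bar f\le-t\}$. By (16), it enters $\{\bar f\le t\}$ within $N=\lceil C_0/\alpha\rceil$ steps and stays there. Suppose it is outside $B_r$ at some index $k\ge N$. Its steps have length at most $\alpha M$, so it takes at least $r/(2\alpha M)$ consecutive steps from points outside $B_{r/2}$. Each lowers $\bar f$ by at least $\alpha g^2/4$. The total decrease exceeds $2t$, which is impossible. Hence $a^k\in B_r$ for all $k\ge N$.

Take two such orbits. Let $\Delta_k^-$ and $\Delta_k^+$ be the norms of the components of their difference in the negative and positive eigenspaces of $H$. If $k\ge N$ and $\Delta_k^-\ge\Delta_k^+$, then

$$\Delta_{k+1}^--\Delta_{k+1}^+\ge\Delta_k^--\Delta_k^++\alpha\big(\sigma\Delta_k^-/2-4\eta\big).$$

Both orbits are bounded, so $\Delta_N^-\le\Delta_N^++8\eta/\sigma$.

Let $S$ be the set of starting points in the statement. Gronwall's inequality gives $|a^N-\Phi^N(a^0)|\le C_0\eta$. The closure of $\Phi^N(S)$ therefore lies in a fixed ball, and its slices parallel to the negative eigenspace have diameter at most $C_0\eta$. By Fubini's theorem, its volume is at most $C_0\eta^p$. Since $N\alpha\le C_0$, the map $\Phi^{-N}$ is $C_0$-Lipschitz, and the claim follows. ∎

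Let $a\in\mathcal T$. By Lemma 1(iii), $\bar x^{k_0-1},\bar x^{k_0}\in\Omega'$ and $X_{k_0}=O(\alpha^2)$. Induction using (3), Lemma 1(i) and the invariance of $\Omega'$ gives

$$\bar x^k\in\Omega',\qquad X_k=O(\alpha^2)\qquad(k\ge k_0).$$

By (4), $\|d^k\|\le\alpha^2LM+O(\alpha^3)$ for these $k$.

Divide the indices $k\ge k_0$ into blocks of a fixed length $J$. On each block, the solution of (4) is the sum of a free and a forced response. The free response has $\ell^2$ norm $O(\alpha^2)$, independently of $J$. By Parseval's identity, the forced response has $\ell^2$ norm at most $\Gamma\sqrt J\max_k\|d^k\|$. By (3) and the Cauchy–Schwarz inequality,

$$\frac1J\sum_{k\in\text{block}}|e^k|\le\alpha^2L^2\Gamma M+O(\alpha^3)+\frac{O(\alpha^2)}{\sqrt J}\le2\alpha^2L^2\Gamma M,$$

provided $J$ is large and then $\alpha$ is small.

Let $\bar e^k$ be the mean of $e^j$ over the block containing $k$, and put

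$$a^k=\bar x^k+\alpha\sum_{j=k_0}^{k-1}(e^j-\bar e^j).$$

Complete blocks contribute zero to the sum. Thus $a^k-\bar x^k=O(\alpha^3)$, and this difference tends to zero because $e^k\to0$. Moreover,

$$a^{k+1}=a^k-\alpha\nabla\bar f(\bar x^k)-\alpha\bar e^k.$$

So $(a^k)_{k\ge k_0}$ is an $\eta$-orbit with $\eta=3\alpha^2L^2\Gamma M$. It starts at $\Psi(a)$ and converges to $0$. Lemma 4 and the Lipschitz bound on $\Psi^{-1}$ give the volume estimate.

Now let $p=n$, and consider a run converging to $0$. For large $k$, (3) gives

$$|\bar x^{k+1}|\ge(1+\alpha\sigma/2)|\bar x^k|-C\alpha X_k.$$

Together with Lemma 1(i), this shows that $|\bar x^k|-X_k$ is eventually nondecreasing. It tends to zero, so eventually $|\bar x^k|\le X_k$ and $X_{k+1}\le(\rho+C\alpha^2)X_k$. The average therefore converges with ratio at most $(1+\rho)/2$. By Lemma 1(ii), however, the averages of two runs with different starting averages stay at least $(1-C\alpha)^k|\Delta^0|$ apart. For small $\alpha$, they cannot both converge to $0$. ∎

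### D. Proof of Corollary 1

On $\mathbb R^2$, take

$$\bar f(z,z')=\tfrac12z^2+\tfrac12z'^2-2\sqrt{1+z'^2}. \tag{17}$$

It satisfies Assumption 1 at the origin, with $H=\operatorname{diag}(1,-1)$. Its only other stationary points are the global minimizers $(0,\pm\sqrt3)$.

Apply Theorem 1 with a step-size $\alpha'$ so small that also $(\alpha'/\alpha)L_0/\nu\le L$. We obtain costs $f_i$ and a ball of trapped initial points centered at some $\mathbf 1\otimes a$. For $t>0$, put

$$f_i^t(x)=\frac{\alpha'}{\alpha}\,t^2f_i(a+x/t).$$

These costs have $L$-Lipschitz gradients. If $(\hat x^k,\hat y^k)$ follows (1) for $f_i^t$ with step-size $\alpha$, then $(\mathbf 1\otimes a+\hat x^k/t,\ \hat y^k/t)$ follows (1) for $f_i$ with step-size $\alpha'$. For large $t$, the latter run starts in the trapped ball with probability at least $1-\varepsilon$. ∎

## V. An Example

Place $m\ge3$ agents on a ring, each giving weight $1/3$ to itself and to each neighbor. Then $\gamma=\frac43\sin^2(\pi/m)$, and we may take $\nu\ge1/2$ whenever $V$ is a polynomial in $W$. Use the objective (17), for which Assumption 3 holds with every $\Omega$. Let all agents start at one point drawn uniformly from $[-3,3]^2$, with $\hat y^0=0$.

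Centralized gradient descent with $\alpha<1$ converges to the saddle with probability zero [5]. For (1), fix $R$ and $L\ge2L_0$, and take the worst case over $L$-splittings obeying (2). For each $m$ and all sufficiently small $\alpha$, we obtain the following orders, with constants independent of $m$.

| Choice of $V$ | Gain $\Gamma$ | Worst-case probability of the saddle |
|---|---|---|
| $(I+W)/2$ (**EXTRA**) | $(3/2)^{3/2}\sin^{-3}(\pi/m)$ | $\Theta(\alpha^2m^3)$ |
| $(I+W)^2/4$ (**DIGing**) | $\frac94\sin^{-4}(\pi/m)$ | $\Theta(\alpha^2m^4)$ |
| Any polynomial in $W$ satisfying Assumption 2 | at least $\gamma^{-3/2}$ | at least of order $\alpha^2m^3$ |

## VI. Conclusions

Smoothness of the global objective does not give **EXTRA** an almost sure second-order guarantee. With gradient-Lipschitz local costs and small step-sizes, every nondegenerate saddle with a positive Hessian eigenvalue can attract an open set, whereas a nondegenerate maximum cannot. Under Assumption 3, the largest trapped volume has order $\alpha^{2p}$. On networks with delocalized eigenvectors, its network factor is $\Gamma^p$, and standard **EXTRA** attains the smallest possible order of $\Gamma$ for a given $W$. We have not determined the order when trajectories may first pass other saddles, or the sharp network factor when the critical eigenvectors are localized.
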